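# Losing Momentum Along Every Path: A Short Convergence Proof for the Stochastic Gradient-Momentum Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent with momentum can be modelled in continuous time by a damped particle whose potential is switched at random. Jin, Latz, Liu and Scagliotti proved that, for strongly convex potentials, this particle finds the minimiser of the mean potential when its mass tends to zero and the switching rate tends to infinity. We give a short, self-contained proof. Two scalar differential inequalities show that the distance from the particle to the switched gradient flow is at most a constant times the current mass, however the potentials are switched. One covariance computation then shows that this flow converges to the minimiser. The argument needs no condition linking mass and switching rate, and it gives convergence in mean square with a rate.

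**Keywords:** stochastic optimisation, heavy ball dynamics, switched systems, small-mass limit, averaging

## 1. Introduction

Large learning problems are commonly solved by combining two devices. Subsampling makes each step cheap, and momentum carries the iterate across flat parts of the objective. Both have to be controlled if the method is to settle at a minimiser. Jin et al. (2025) study this question in a continuous-time model in which both effects fade as time passes.

This article gives a shorter proof of their convergence theorem. We first describe the model, then discuss earlier analyses and outline our results.

### 1.1 Switched dynamics with and without momentum

Let $X:=\mathbb R^K$ and $I:=\{1,\dots,N\}$. The aim is to minimise
$$\bar\Phi:=\frac1N\sum_{i\in I}\Phi_i,\qquad \Phi_i\in\mathcal C^1(X,\mathbb R).$$

**Assumption 1.** There are $L>0$ and $\mu\in[0,L]$ such that, for all $i\in I$ and $x,y\in X$,
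$$\|\nabla\Phi_i(x)-\nabla\Phi_i(y)\|\le L\|x-y\|,\qquad (x-y)\cdot(\nabla\Phi_i(x)-\nabla\Phi_i(y))\ge\mu\|x-y\|^2 .$$

If $\mu>0$, then $\bar\Phi$ has a unique minimiser $\theta_*$.

**Assumption 2.** The mass $m:[0,\infty)\to(0,\infty)$ is differentiable, and $|m'|\le\lambda m$ for some $\lambda\ge0$.

**Definition 1 (Index process).** Let $(i(t))_{t\ge0}$ be the Markov chain on $I$ that starts from the uniform distribution and jumps to each other state at rate $\gamma>0$. Given a non-decreasing function $\eta:[0,\infty)\to(0,\infty)$, set
$$\beta(t):=\int_0^t\eta(s)\,\mathrm ds,\qquad j(t):=i(\beta(t)),\qquad F_t:=\nabla\Phi_{j(t)} .$$

All paths of $j$ are taken to be right-continuous, with finitely many jumps in bounded intervals. The function $1/\eta$ acts as the learning rate.

**Definition 2.** For given $q_0,p_0,\xi_0\in X$, the *stochastic gradient-momentum process* $(q_t,p_t)_{t\ge0}$ solves
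$$\dot q_t=p_t,\qquad m(t)\,\dot p_t=-F_t(q_t)-p_t, \tag{1}$$
and the *stochastic gradient process* $(\xi_t)_{t\ge0}$ solves
$$\dot\xi_t=-F_t(\xi_t). \tag{2}$$

The vector fields are piecewise continuous in time and globally Lipschitz in the state, uniformly on bounded time intervals. Hence both systems have unique global solutions. These are locally Lipschitz in time and adapted to the filtration $(\mathcal F_t)_{t\ge0}$ generated by $j$.

### 1.2 Earlier analyses

System (1) is a switched version of the heavy ball dynamics of Polyak (1964), whose deterministic small-mass limit was studied by Attouch et al. (2000). Latz (2021) introduced (2) and proved its convergence to $\theta_*$ under a decreasing learning rate. See also Jin et al. (2023) for general index spaces, and Burger and Rossi (2022, Section 5.3) for an approach through kinetic equations.

The main result of Jin et al. (2025) consists of the theorem and corollary in their Section 3.2. They impose Assumptions 1 and 2 with $\mu>0$ and $\lambda=\min\{\mu,1\}/4$, let $m$ decrease strictly from $m(0)\le1$ to zero, and take $\eta\in\mathcal C^1$. They also require constants $\alpha_1,\alpha_2,\alpha_3>0$ such that, almost surely, the jump times $\tau_n$ of $j$ satisfy
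$$\frac{\mu}{2\eta(\tau_{n+1})}\ge\frac{\alpha_1}{\sqrt n}\quad\text{and}\quad m(\tau_n)\le\alpha_2e^{-\alpha_3\sqrt n}\qquad\text{for all large }n. \tag{3}$$
They conclude that $\|q_t-\xi_t\|\to0$ almost surely and that $q_t\to\theta_*$ in probability. The second conclusion presupposes $\eta(t)\to\infty$; see Remark 8.

Their proof bounds position, velocity and acceleration for a fixed potential, starting from a Lyapunov function that depends on that potential. These bounds must be restarted at each jump, and the resulting random recursion is controlled by (3) and the Borel–Cantelli lemma. Convergence of $\xi_t$ is then taken from Latz (2021, Theorem 4).

Our argument draws on several known ideas.

- The variable $q+mp$ is a standard device for heavy ball methods; see Ghadimi et al. (2015) and Sebbouh et al. (2021) in discrete time. The closest use we know is by Li (2026, Appendix C.4), who applies it to exit times of the switched system in one dimension with constant coefficients.
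- Estimating a slow and a fast contracting variable against each other is usual in singular perturbation theory; see Cothren et al. (2023). Combining two such estimates through a maximum is the small-gain construction of Jiang et al. (1996).
- Measuring the gradient noise only at the minimiser is common in the analysis of stochastic gradient descent; see Even (2023) for Markovian sampling. Averaging noise by conditioning on the past also underlies the method of Kushner (1984).

We use no theorem from any of these works.

### 1.3 Contributions and main results

We work only with quantities that are continuous across jumps, so no estimate has to be restarted. This removes the acceleration bound, the recursion, the Borel–Cantelli argument and condition (3). Let $\lambda<\mu$ and $m(t)\to0$.

- The effect of momentum disappears along every index path.

  **Theorem 6 (informal).** *There is a deterministic constant $C$ with $\|q_t-\xi_t\|\le C\,m(t)$ for all $t\ge0$.*

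- If the learning rate also vanishes, the process finds the minimiser.

  **Theorem 7 (informal).** *If $\eta(t)\to\infty$, then $\mathbb E\|q_t-\theta_*\|^2\to0$, at an explicit rate.*

Together, these contain the result stated in Subsection 1.2. The same estimate gives the other two limits that Jin et al. (2025) list as main results, for small constant mass and for decreasing mass at a constant learning rate.

Section 2 proves the pathwise estimate, Section 3 derives the two theorems, and Section 4 concludes.

## 2. Momentum along a fixed index path

In this section we fix a path of $j$, so nothing is random.

All differential inequalities below concern locally Lipschitz functions and hold for almost every $t$, which suffices for Grönwall's inequality. We use that a non-negative function has derivative zero at any interior zero where it is differentiable. This has two consequences, each valid almost everywhere. First, $\frac{\mathrm d}{\mathrm dt}\|y_t\|$ equals $y_t\cdot\dot y_t/\|y_t\|$ where $y_t\ne0$, and equals $0$ where $y_t=0$. Second, a maximum of finitely many functions has the same derivative as any entry that attains it.

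**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $\|F_t(\xi_t)\|\le G$ on $[0,T]$. Set $a_0:=\|q_0+m(0)p_0-\xi_0\|$ and*
$$r(t):=\max\{4L(L+\lambda)m(t)-\mu,\,0\},\qquad B_T:=\max\{4La_0,\|p_0\|,4G\}\,\exp\Big(\int_0^Tr(s)\,\mathrm ds\Big).$$
*Then, for $0\le t\le T$,*
$$\|q_t-\xi_t\|\le e^{-\mu t}a_0+B_T\Big(m(t)+(L+\lambda)\int_0^te^{-\mu(t-s)}m(s)\,\mathrm ds\Big). \tag{4}$$

**Proof.** Let $z:=q+mp$, $a:=\|z-\xi\|$ and $b:=\|p\|$. Then $\|z-q\|=mb$ and $\|q-\xi\|\le a+mb$. By (1), we have $\dot z=-F_t(q)+m'p$, and hence
$$\dot z-\dot\xi=-\big(F_t(z)-F_t(\xi)\big)+\big(F_t(z)-F_t(q)\big)+m'p .$$
Apply the convexity bound to the first term, the Lipschitz bound to the second, and Assumption 2 to the third. This gives
$$\dot a\le-\mu a+(L+\lambda)\,mb. \tag{5}$$
Since $\|F_t(q)\|\le G+L\|q-\xi\|$, the second equation in (1) gives
$$m\dot b\le-b+G+La+Lmb. \tag{6}$$

We claim that $V:=\max\{4La,\,b,\,4G\}$ satisfies $\dot V\le rV$.

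- Where $V=4G$, we have $\dot V=0$.
- Where $V=4La$, inequality (5) and $b\le V$ give $\dot V\le\big(4L(L+\lambda)m-\mu\big)V\le rV$.
- Where $V=b$, we have $G+La\le V/2$, so (6) gives $\dot V\le\big(L-\frac1{2m}\big)V$. If $Lm\le\frac12$, the bracket is non-positive. Otherwise it is at most $L\le2L-\mu\le r$.

Grönwall's inequality now yields $b\le V\le B_T$ on $[0,T]$. Inserting this in (5) and integrating, we obtain
$$a_t\le e^{-\mu t}a_0+(L+\lambda)B_T\int_0^te^{-\mu(t-s)}m(s)\,\mathrm ds .$$
Adding $m(t)b_t\le m(t)B_T$ proves (4). $\blacksquare$

The small-mass limit on bounded time intervals follows at once. It is not needed in Section 3.

**Corollary 4.** *Let Assumption 1 hold with $\mu=0$, and let the mass be a constant $m\in(0,1]$. For each $T>0$ there is a constant $C_T$, independent of $m$ and of the index path, such that*
$$\sup_{0\le t\le T}\|q_t-\xi_t\|\le\|q_0-\xi_0\|+C_T\,m .$$

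**Proof.** Let $c:=\max_i\|\nabla\Phi_i(0)\|$. Convexity gives $\xi_t\cdot\dot\xi_t\le c\|\xi_t\|$, so $\|\xi_t\|\le\|\xi_0\|+ct$. Apply Proposition 3 with $\lambda=0$ and $G:=c+L(\|\xi_0\|+cT)$. The right side of (4) is at most $\|q_0-\xi_0\|+m\|p_0\|+m(1+LT)B_T$, and $B_T$ is bounded uniformly in $m\le1$. $\blacksquare$

For comparison, Jin et al. (2025, Section 2.2) take $\eta\equiv m^{-\delta}$ with $0\le\delta<1$ and bound the expectation of this supremum by $\|q_0-\xi_0\|+O(m^{1-\delta})$.

## 3. Longtime behaviour

From now on, let $\mu>0$. We write
$$x_t:=\xi_t-\theta_*,\qquad g_t:=F_t(\theta_*),\qquad \sigma:=\max_{i\in I}\|\nabla\Phi_i(\theta_*)\| .$$
By (2) and strong convexity,
$$x_t\cdot\dot x_t\le-\mu\|x_t\|^2-x_t\cdot g_t . \tag{7}$$
We use this inequality along each path in Subsection 3.1, and in expectation in Subsection 3.2.

### 3.1 Reducing the mass over time

We first find a constant $G$ that is valid for all times and all index paths.

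**Lemma 5.** *Let Assumption 1 hold with $\mu>0$. For every index path and all $t\ge0$,*
$$\|x_t\|\le R:=\max\{\|x_0\|,\sigma/\mu\},\qquad\|F_t(\xi_t)\|\le G:=\sigma+LR .$$

**Proof.** By (7), we have $\frac{\mathrm d}{\mathrm dt}\|x_t\|\le-\mu\|x_t\|+\sigma$, which gives the first bound. The second follows from Lipschitz continuity. $\blacksquare$

**Theorem 6.** *Let Assumptions 1 and 2 hold with $\lambda<\mu$, and let $m(t)\to0$ as $t\to\infty$. There is a constant $C$, depending only on the potentials, the mass function and the initial values, such that for every index path*
$$\|q_t-\xi_t\|\le C\,m(t)\qquad(t\ge0).$$
*In particular, $\|q_t-\xi_t\|\to0$ almost surely and in expectation.*

**Proof.** Apply Proposition 3 with $G$ from Lemma 5. As $m(t)\to0$, the function $r$ vanishes for large $t$, so $B:=\sup_TB_T$ is finite. It does not depend on the index path.

Assumption 2 gives $m(s)\le e^{\lambda(t-s)}m(t)$ for $s\le t$. In particular, $e^{-\mu t}\le m(t)/m(0)$. Hence (4) yields
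$$\|q_t-\xi_t\|\le\Big(\frac{a_0}{m(0)}+B+B\,\frac{L+\lambda}{\mu-\lambda}\Big)m(t).\qquad\blacksquare$$

The bound also holds at the jump times, so $\mathbb E\|q_{\tau_n}-\xi_{\tau_n}\|\le C\,\mathbb E[m(\tau_n)]\to0$ by bounded convergence. For $\eta\equiv1$, we thus recover all conclusions of the theorem in Jin et al. (2025, Section 3.1), without requiring a small initial mass or exponential decay.

### 3.2 Reducing mass and learning rate over time

The law of the index process now enters for the first time. Let $\bar\eta(t):=\beta(t)/t$ be the mean of $\eta$ over $[0,t]$. This function is non-decreasing, and it tends to infinity if $\eta$ does.

**Theorem 7.** *Under the assumptions of Theorem 6, for all $t>0$,*
$$\mathbb E\|q_t-\theta_*\|^2\le2C^2m(t)^2+2R^2e^{-\mu t}+\frac{2G\sigma}{\mu\gamma N\,\bar\eta(t/2)} . \tag{8}$$
*In particular, if $\eta(t)\to\infty$, then $q_t\to\theta_*$ in mean square and in probability.*

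**Proof.** The generator of $(i(t))_{t\ge0}$ maps a function $f$ on $I$ to $\gamma\sum_kf(k)-\gamma Nf$. Since $\sum_k\nabla\Phi_k(\theta_*)=0$, it multiplies the function $k\mapsto\nabla\Phi_k(\theta_*)$ by $-\gamma N$. The Markov property and the uniform initial distribution therefore give
$$\mathbb E[g_t\mid\mathcal F_s]=e^{-\gamma N(\beta(t)-\beta(s))}g_s\quad(s\le t),\qquad\mathbb E[g_t]=0 .$$

Now write $x_t=x_0-\int_0^tF_s(\xi_s)\,\mathrm ds$. Here $x_0$ is deterministic, and $F_s(\xi_s)$ is $\mathcal F_s$-measurable and bounded by $G$. Moreover, $\beta(t)-\beta(s)\ge(t-s)\bar\eta(t)$, because $\bar\eta$ is non-decreasing. Thus
$$\big|\mathbb E[x_t\cdot g_t]\big|=\Big|\int_0^te^{-\gamma N(\beta(t)-\beta(s))}\,\mathbb E\big[F_s(\xi_s)\cdot g_s\big]\,\mathrm ds\Big|\le\frac{G\sigma}{\gamma N\,\bar\eta(t)} .$$

Apply Grönwall's inequality to (7) on $[t/2,t]$ and take expectations:
$$\mathbb E\|x_t\|^2\le R^2e^{-\mu t}-2\int_{t/2}^te^{-2\mu(t-s)}\,\mathbb E[x_s\cdot g_s]\,\mathrm ds\le R^2e^{-\mu t}+\frac{G\sigma}{\mu\gamma N\,\bar\eta(t/2)} .$$
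Since $\|q_t-\theta_*\|^2\le2\|q_t-\xi_t\|^2+2\|x_t\|^2$, Theorem 6 gives (8). $\blacksquare$

This completes the proof of the result stated in Subsection 1.2. For the schedule $\beta(t)=t^2$, $m(t)=m(0)e^{-\lambda t}$, which Jin et al. (2025) give as an example, (8) bounds the mean square error by $O(1/t)$. We close by checking that nothing is lost in assuming $\eta(t)\to\infty$.

**Remark 8 (Bounded switching rates).** The condition $\eta(t)\to\infty$ appears in the abstract of Jin et al. (2025) and is a standing hypothesis of the result they quote from Latz (2021). It is not repeated in their formal statement. Nor does it follow from (3), which holds for $\eta\equiv1$ and $m(t)=e^{-\lambda t}$ by the strong law of large numbers.

For bounded $\eta$, and under the assumptions of Theorem 6, we have $q_t\to\theta_*$ in probability if and only if $\sigma=0$. Sufficiency is contained in (8). Conversely, suppose that $q_t\to\theta_*$ in probability. Then $\mathbb E\|x_t\|\to0$ by Theorem 6 and Lemma 5, so (2) gives
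$$\mathbb E\Big\|\int_t^{t+1}g_s\,\mathrm ds\Big\|\le\mathbb E\|x_t\|+\mathbb E\|x_{t+1}\|+L\int_t^{t+1}\mathbb E\|x_s\|\,\mathrm ds\to0 .$$
With probability at least $N^{-1}e^{-\gamma N\sup\eta}$, the process $j$ spends all of $[t,t+1]$ at an index attaining $\sigma$. The left side is therefore at least $\sigma N^{-1}e^{-\gamma N\sup\eta}$, which forces $\sigma=0$. Hence (8) proves convergence for every $\eta$ in Definition 1 for which convergence holds.

## 4. Conclusions

We have proved convergence of the stochastic gradient-momentum process in two independent steps. The effect of momentum is bounded deterministically, uniformly over index paths, by inequalities (5) and (6). The effect of subsampling is bounded by a single covariance. Mass and learning rate may therefore be reduced on unrelated schedules, and their contributions to the error bound (8) add.

Like the original theorem, our longtime results assume that every $\Phi_i$ is strongly convex. If only $\bar\Phi$ is strongly convex, the contraction in (5) is no longer available along every path, and a further argument would be needed.

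## References

H. Attouch, X. Goudou and P. Redont. The heavy ball with friction method, I. The continuous dynamical system. *Communications in Contemporary Mathematics*, 2(1):1–34, 2000.

M. Burger and A. Rossi. Analysis of kinetic models for label switching and stochastic gradient descent. arXiv:2207.00389, 2022.

L. Cothren, F. Bullo and E. Dall'Anese. Online feedback optimization and singular perturbation via contraction theory. arXiv:2310.07966, 2023.

M. Even. Stochastic gradient descent under Markovian sampling schemes. arXiv:2302.14428, 2023.

E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, 2015.

Z.-P. Jiang, I. M. Y. Mareels and Y. Wang. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. *Automatica*, 32(8):1211–1215, 1996.

K. Jin, J. Latz, C. Liu and A. Scagliotti. Losing momentum in continuous-time stochastic optimisation. *Journal of Machine Learning Research*, 26(148):1–55, 2025. arXiv:2209.03705.

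K. Jin, J. Latz, C. Liu and C.-B. Schönlieb. A continuous-time stochastic gradient descent method for continuous data. *Journal of Machine Learning Research*, 24, 2023. arXiv:2112.03754.

H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory*. MIT Press, 1984.

J. Latz. Analysis of stochastic gradient descent in continuous time. *Statistics and Computing*, 31:39, 2021. arXiv:2004.07177.

H. Li. Sampling and curvature in first-exit comparisons for momentum SGD. arXiv:2610.25191, 2026.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In *Conference on Learning Theory*, 2021.
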